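# Sharp Rates for User-Level Private Stochastic Convex Optimization with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic convex optimization in $\mathbb R^d$ under user-level differential privacy, with $n$ users, $m$ samples per user, and gradients that have only $k\ge2$ bounded moments. Lowy (2026a) determined the minimax excess risk up to a factor $\Lambda^6$ when $n\gtrsim\Lambda^6/\varepsilon$, where $\Lambda$ is logarithmic in the problem parameters. We remove this overhead. For $\delta\le1/n$ and constant success probability, our polynomial-time algorithm needs only $O(\log(1/\delta)/\varepsilon)$ users, and the only logarithm in its risk is the usual $\sqrt{\log(1/\delta)}$ of the Gaussian mechanism. It also needs only pointwise moment bounds on the gradient noise, rather than moments of the sample Lipschitz constant.

Together with a matching lower bound, this determines the minimax rate under approximate concentrated differential privacy up to a universal constant. Under $(\varepsilon,\delta)$-differential privacy with $d\ge\log(1/\delta)$, we show that the user threshold and two of the three terms of the rate are sharp, including their dependence on $\delta$. The remaining term is determined within $\sqrt{\log(1/\delta)}$.

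## 1 Introduction

In *stochastic convex optimization* (SCO), a learner receives samples from a distribution $P$ and seeks a near-minimizer of
$$F(w)=\mathbb E_{z\sim P}f(w,z)$$
over a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$. Each loss $f(\cdot,z)$ is convex. The *excess risk* of $w$ is $\Delta(w):=F(w)-\min_{\mathcal W}F$.

We suppose that the samples belong to $n$ users, who hold $m$ i.i.d. samples each. *User-level* differential privacy (DP) requires the output law to change little when everything held by one user is replaced. User-level SCO has been studied mostly for uniformly Lipschitz losses (Levy et al., 2021; Bassily and Sun, 2023; Ghazi et al., 2023; Asi and Liu, 2024; Lowy et al., 2024). For $m=1$, work on *heavy-tailed* SCO (Lowy and Razaviyayn, 2023; Asi et al., 2024; Lowy, 2026b) replaces the uniform bound by
$$\mathbb E_z\sup_{w\in\mathcal W}\|\nabla f(w,z)\|^\kappa\le G_\kappa^\kappa\quad\text{for }\kappa\in\{2,k\},\qquad 0<G_2\le G_k. \tag{1}$$

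Lowy (2026a) joined these two lines of work. Define
$$\mathcal R(x,y):=\frac{G_2}{\sqrt{nm}}+\frac{G_2\,x}{\sqrt m}+\min_{\kappa\in\{2,k\}}G_\kappa\Big(\frac ym\Big)^{1-1/\kappa},\qquad \mathcal R(x):=\mathcal R(x,x), \tag{2}$$
and put
$$a_0:=\frac{\sqrt d}{n\varepsilon},\qquad a_\delta:=\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon},\qquad \Lambda:=\log\frac{enmd}{\varepsilon\delta\beta}.$$
The main theorem of that paper gives excess risk $C_k\Lambda^6D\,\mathcal R(a_0)$ with probability $1-\beta$, provided $n\ge C_k\Lambda^6/\varepsilon$. Its lower bound is $c_kD\min\{G_2,\mathcal R(a_0)\}$, and it lists the logarithmic factors as an open problem.

### 1.1 Our contributions

Some of these logarithms are built into the known methods. Those methods clip user averages and control the bias by making clipping rare. This calls for a radius that exceeds the standard deviation by a logarithmic factor, even for bounded gradients.

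> **Question 1.** Can user-level private SCO be solved with no polylogarithmic overhead in the risk or in the number of users?

**Contribution 1: An upper bound without the overhead, under weaker assumptions.** Let $\delta\le1/n$ and $n\ge C\log(1/\delta)/\varepsilon$. With probability $9/10$, our algorithm has excess risk at most
$$C\,D\min\{G_2,\mathcal R(a_\delta)\},$$
where $C$ is universal and in particular does not depend on $k$. Theorem 4.5 covers every $\delta$ and every confidence level.

The theorem does not need (1). It suffices that, for every $w\in\mathcal W$,
$$\|\nabla F(w)\|\le G,\qquad \mathbb E_z\|\nabla f(w,z)-\nabla F(w)\|^\kappa\le\sigma_\kappa^\kappa\quad\text{for }\kappa\in\{2,k\}. \tag{3}$$
The rate then involves $\sigma_2,\sigma_k$ in place of $G_2,G_k$, and $G$ enters only through the runtime. Condition (1) implies (3) with $G=\sigma_2=G_2$ and $\sigma_k=2G_k$.

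This change can gain a polynomial factor. For least squares on the unit ball, with standard Gaussian features and labels in $[-1,1]$, we have $G_2\ge d$ but $\sigma_k=O_k(\sqrt d)$.

> **Question 2.** Is the resulting rate optimal up to a constant?

**Contribution 2: Lower bounds that match up to constants.** Our algorithm also satisfies $\delta$-approximate $\rho$-zero-concentrated DP (zCDP). For this notion, in the standard range $\delta\le1/(nm)$ and $\rho\le1/\log(1/\delta)$, the minimax excess risk under (1) is
$$\Theta\Big(D\min\Big\{G_2,\ \mathcal R\Big(\frac{\sqrt d}{n\sqrt\rho}\Big)\Big\}\Big)\qquad\text{once } n\ge C\sqrt{\log(1/\delta)/\rho},$$
with universal constants (Corollary 4.7).

For general $(\varepsilon,\delta)$-DP algorithms and $d\ge\log(1/\delta)$, we raise the known lower bound from $\mathcal R(a_0)$ to $\mathcal R(a_0,a_\delta)$. We also show that our user threshold is necessary.

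One gap remains: under $(\varepsilon,\delta)$-DP, our two bounds on the middle term of (2) differ by $\sqrt{\log(1/\delta)}$. They match whenever that term is dominated, for example when $k=2$ and $a_\delta\le1$.

**Table 1.** Constant-probability excess risk divided by $D$, with the cap at $G_2$ omitted. We take $e^{-d}\le\delta\lesssim\min\{1/(nm),\varepsilon^2/d\}$. No logarithms are suppressed.

| Result | Privacy | Upper bound | Lower bound | Users needed |
|---|---|---|---|---|
| Lowy (2026a) | $(\varepsilon,\delta)$-DP | $\Lambda^6\,\mathcal R(a_0)$ | $\mathcal R(a_0)$ | $\Lambda^6/\varepsilon$ |
| **This paper** | $(\varepsilon,\delta)$-DP | $\mathcal R(a_\delta)$ | $\mathcal R(a_0,a_\delta)$ | $\log(1/\delta)/\varepsilon$ (optimal) |
| **This paper** | approximate zCDP | $\mathcal R(\sqrt{d/\rho}/n)$ | $\mathcal R(\sqrt{d/\rho}/n)$ | $\sqrt{\log(1/\delta)/\rho}$ |

The main text gives the algorithms and outlines the arguments. Appendices B and C contain the full proofs.

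### 1.2 Challenges and techniques

#### 1.2.1 Mean estimation

We want to limit each user's contribution to a constant number of standard deviations. A constant fraction of users may then be affected, so the bias cannot be controlled by rarity. We use **leave-one-out weights**: each sample receives a weight computed from the *other* samples of the same user. By independence, the weights multiply the mean by a scalar, which we estimate and divide out. The weighted sum is nevertheless bounded on every input. This use of independence is familiar from Stein's method (Chen et al., 2011).

#### 1.2.2 SCO

Exact unbiasedness is lost when users are reused at adaptively chosen points. We therefore subtract from each loss an **affine minorant** built from an earlier run of gradient descent. The slope of the minorant is a single fixed query, which the leave-one-out estimator answers on fresh users.

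The remainder is nonnegative, and its mean is small near the optimum. Discarding a small constant fraction of users causes only a small *relative* error in it, and so does overfitting. Each run therefore reduces the error of the previous run by a constant factor. With geometric budgets, all runs together cost only a constant multiple of the last one. No population localization is needed.

Averaged affine minorants are classical accuracy certificates (Nemirovski et al., 2010), and we use their slopes as control variates, as in Johnson and Zhang (2013). Carmon et al. (2024) split losses into a linear part and a nonnegative Bregman remainder to analyze nonprivate empirical risk minimization. Their split is taken at the unknown optimum, whereas our algorithm has to learn one.

To estimate the gradient of the remainder, we use a FriendlyCore filter (Tsfadia et al., 2022; Asi and Liu, 2024) on **cumulative distances** along the trajectory. This is in the spirit of the individual privacy budgets of Feldman and Zrnic (2021). A single propose-test-release step (Dwork and Lei, 2009) then suffices, with no union bound over iterations.

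**Lower bound.** As in Lowy (2026a), we combine fingerprinting (Bun et al., 2014; Kamath et al., 2019) with rare outliers (Barber and Duchi, 2014). The factor $\sqrt{\log(1/\delta)}$ comes from the group-privacy argument of Steinke and Ullman (2016). We apply it to a population supported on a few random points, much as Bassily et al. (2019) pass from empirical to population bounds.

## 2 Preliminaries

User $i$ holds $Z_i=(z_{i1},\dots,z_{im})$. Two datasets are *neighbors* if they differ in one $Z_i$. We write $\Pi_K$ for Euclidean projection onto $K$. The letters $C,c_0,c_1$ denote positive universal constants, and $C$ may change from line to line. Throughout, $0<\varepsilon\le1$, $0<\delta<1/2$ and $0<\beta\le1/4$.

**Definition 2.1 (User-level DP; Dwork et al., 2006).** An algorithm is $(\varepsilon,\delta)$-DP if its output laws $Q,Q'$ on any two neighbors satisfy $Q(S)\le e^\varepsilon Q'(S)+\delta$ for all events $S$.

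**Definition 2.2 (Approximate zCDP; Bun and Steinke, 2016).** An algorithm is $\delta$-approximately $\rho$-zCDP if its output laws on any two neighbors can be written as mixtures $(1-\delta)Q_1+\delta Q_2$ and $(1-\delta)Q_1'+\delta Q_2'$ such that, for all $\alpha>1$, the Rényi divergences $D_\alpha(Q_1\|Q_1')$ and $D_\alpha(Q_1'\|Q_1)$ are at most $\alpha\rho$. When the mixing weight is zero we say $\rho$-zCDP.

**SCO assumptions.** The losses are integrable and need not be differentiable. We write $\nabla f(w,z)$ for a jointly measurable choice of subgradient and set $\nabla F(w):=\mathbb E_z\nabla f(w,z)$, which is a subgradient of $F$. We assume (3) with public positive $G,\sigma_2,\sigma_k$. Then $F$ is $G$-Lipschitz, so $\Delta\le GD$. Privacy will hold for arbitrary datasets.

**Parameters.** We set
$$L:=\log\frac n{\delta\beta},\qquad \rho_0:=\frac{10^{-8}\varepsilon^2}{L},\qquad a:=\frac{\sqrt{(d+\log(1/\beta))L}}{n\varepsilon},\qquad \eta:=\frac1{400}.$$
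Our algorithms use a radius $r\ge80\sigma_2/\sqrt m$. The associated bias level is
$$b:=\min_{\kappa\in\{2,k\}}\sigma_\kappa\Big(\frac{4\sigma_\kappa}{mr}\Big)^{\kappa-1}\le\frac r{1600}.$$

**Standard facts.**

**(F1)** A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$ (Bun and Steinke, 2016, Proposition 1.3). Hence a $\delta$-approximately $\rho$-zCDP algorithm has the same guarantee with $\delta+\delta'$ as its second parameter.

**(F2)** Consider two processes that release finitely many vectors $o_t$. Given the past, $o_t$ is Gaussian with fixed covariance $\varsigma_t^2I$, and with mean $M_t(o_{<t})$ in one process and $M'_t(o_{<t})$ in the other. If $\sum_t\|M_t-M_t'\|^2/(2\varsigma_t^2)\le\rho$ along every history, then $D_\alpha\le\alpha\rho$ in both directions, for all $\alpha>1$. This is the Gaussian case of Feldman and Zrnic (2021, Theorem 3.1 of the arXiv version).

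**(F3)** Let $\tau\ge1$. A standard Gaussian vector in $\mathbb R^N$ has norm at most $\sqrt N+\sqrt{2\tau}$ with probability at least $1-e^{-\tau}$. With the same probability, an average of $s$ independent centered vectors, each with norm at most $B$ and second moment at most $\sigma^2$, has norm at most $C(\sigma\sqrt{\tau/s}+B\tau/s)$ (Pinelis, 1994).

## 3 Mean estimation with leave-one-out weights

In this section, each of $s$ users holds $m$ vectors, and a rough public center $c$ is available. For $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, define the norm
$$\mathsf N(x):=\Big\|\sum_jx_j\Big\|+\Big(\sum_j\|x_j\|^2\Big)^{1/2}.$$
Let $x^{-j}$ be $x$ with its $j$th entry set to zero. Put $R:=13mr$ and $\chi(u):=\min\{1,(4-u/R)_+\}$.

> **Algorithm 1: Leave-one-out mean estimation**
>
> 1. For each user, with vectors $X_1,\dots,X_m$, compute
> $$x_j=\Pi_{B(0,R)}(X_j-c),\qquad \omega_j=\chi(\mathsf N(x^{-j})),\qquad \Phi=\frac1m\sum_j\omega_j\,(x_j,\,r)\in\mathbb R^{d+1}.$$
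> 2. Average $\Phi$ over the users, add $\mathcal N\big(0,\frac{(2000r)^2}{s^2\rho_0}I_{d+1}\big)$, and release the result as $(\hat\phi,\,r\hat\omega)$.
> 3. Return $\hat\mu=c+\hat\phi/\max\{\hat\omega,1/2\}$.

**Proposition 3.1 (Refining a rough center).** On every input $\|\Phi\|\le1000r$, so Algorithm 1 is $(\rho_0/2)$-zCDP. Suppose the vectors are i.i.d. with mean $\mu$, that $\mathbb E\|X-\mu\|^\kappa\le\sigma_\kappa^\kappa$ for $\kappa\in\{2,k\}$, and that $\|c-\mu\|\le5r$. Then for every $\tau\ge1$, with probability at least $1-e^{-\tau}$,
$$\|\hat\mu-\mu\|\le b+C\Big(\sigma_2\sqrt{\frac{\tau}{sm}}+\frac{r\tau}s+\frac{r\sqrt{d+\tau}}{s\sqrt{\rho_0}}\Big).$$

**Proof overview.** The weight $\omega_j$ is independent of $x_j$, so $\mathbb E\Phi$ is a scalar multiple of $(\mathbb Ex_1,r)$. The only bias comes from clipping single samples at the large radius $R$. For boundedness, each $\omega_j$ is within $2\|x_j\|/R$ of the common weight $\chi(\mathsf N(x))$. The total correction is thus at most $2\sum_j\|x_j\|^2/R$, which the second term of $\mathsf N$ controls.

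## 4 Stochastic convex optimization under pointwise moment bounds

### 4.1 Upper bound: Filtered gradient descent with learned affine minorants

#### 4.1.1 A certificate that controls the remainder

For a list $u=(u_1,\dots,u_T)$ of points of $\mathcal W$, define
$$h_u(z):=\frac1T\sum_t\nabla f(u_t,z),\qquad \Gamma(u):=\max_{v\in\mathcal W}\Big\{\frac1T\sum_t\langle\nabla F(u_t),u_t-v\rangle-\Delta(v)\Big\}.$$
The penalty $\Delta(v)$ will absorb the relative errors incurred at poor comparators $v$.

**Lemma 4.1 (The remainder is small in $L^1$).** We have $\frac1T\sum_t\Delta(u_t)\le\Gamma(u)$. Moreover, for all $w,v\in\mathcal W$,
$$\mathbb E_z\big|\langle\nabla f(w,z)-h_u(z),w-v\rangle\big|\le\langle\nabla F(w),w-v\rangle+\Delta(w)+3\Delta(v)+2\Gamma(u).$$

#### 4.1.2 Filtering users by cumulative distance

For a sequence $y=(y_1,\dots,y_T)$ in $\mathbb R^d$, let $\|y\|_t^2:=\frac1T\sum_{t'\le t}\|y_{t'}\|^2$. Given sequences $y^1,\dots,y^s$, one for each user, set
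$$p_{t,i}:=\min\Big\{1,\Big(\frac4s\,\#\{i':\|y^i-y^{i'}\|_t\le2r\}-2\Big)_+\Big\},\qquad q_t:=\sum_ip_{t,i},\qquad \bar y_t:=\frac1{q_t}\sum_ip_{t,i}\,y^i_t, \tag{4}$$
with $\bar y_t:=0$ if $q_t=0$. These quantities depend only on the first $t$ rounds.

For the analysis we also define a version anchored at a sequence $\mu$:
$$\bar y^\mu_t:=\mu_t+\sum_i\lambda_{t,i}\,\tilde y^i_t,\qquad \lambda_{t,i}:=\frac{p_{t,i}}{\max\{q_t,s/2\}},\qquad \tilde y^i_t:=(y^i_t-\mu_t)\,\mathbf 1\{\|y^i-\mu\|_t\le4r\}. \tag{5}$$

**Lemma 4.2 (Sensitivity of the filter).** Let $s>10$, and let primes denote the quantities obtained after replacing one user's sequence.

(a) For every $t$ and every anchor $\mu$, we have $|q_t-q_t'|\le5$ and $\|\bar y^\mu-\bar y'^{\,\mu}\|_T\le128r/s$.

(b) If $\min\{q_t,q_t'\}\ge s/2$, then $\|\bar y-\bar y'\|_t\le128r/s$.

(c) If at least $3s/4$ users satisfy $\|y^i-\mu\|_T\le r$, then these users have $p_{t,i}=1$ for all $t$, and $\bar y=\bar y^\mu$.

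We can now state the algorithm. Let $\kappa\in\{2,k\}$ minimize $\sigma_\kappa(a/m)^{1-1/\kappa}$. For a small constant $c_0\le1$, set
$$r:=\max\Big\{\frac{80\sigma_2}{\sqrt m},\ \frac{4\sigma_\kappa}m\Big(\frac ma\Big)^{1/\kappa}\Big\},\qquad T:=\Big\lceil n+\frac{nmG^2}{\sigma_2^2}\Big\rceil,\qquad J:=\max\Big\{1,\Big\lfloor\log_4\frac{c_0}a\Big\rfloor\Big\}. \tag{6}$$
Phases are numbered downward, so phase $1$ comes last and has the largest budget.

> **Algorithm 2: User-level private SCO**
>
> 1. Fix $w_0\in\mathcal W$. Choose disjoint sets of users: $S_0$ of size $s=\lceil n/2\rceil$, and $S_\ell$ of size $s_\ell=\lfloor n2^{-\ell-1}\rfloor$ for $1\le\ell<J$.
> 2. For $\ell=J,J-1,\dots,1$:
>
>    (a) *Affine part.* If $\ell=J$, set $h\equiv0$ and $\hat h=0$. Otherwise let $u$ be the list of iterates $w_1,\dots,w_T$ of phase $\ell+1$, and let $c$ be the average of that phase's released gradients. Set $h=h_u$. Obtain $\hat h$ by running Algorithm 1 with center $c$ on the vectors $h(z_{ij})$, $i\in S_\ell$.
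>
>    (b) *Remainder.* Set $w_1=w_0$ and $\varsigma_\ell=128r\sqrt{2^\ell T/\rho_0}/s$. For $t=1,\dots,T$, compute
> $$y^i_t=\frac1m\sum_j\big(\nabla f(w_t,z_{ij})-h(z_{ij})\big)\qquad(i\in S_0),$$
> and form $q_t,\bar y_t$ by (4). Draw $\xi_t\sim\mathcal N(0,\varsigma_\ell^2I_d)$, release $g_t=\hat h+\bar y_t+\xi_t$, and set
> $$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{D\,g_t}{(2\sum_{t'\le t}\|g_{t'}\|^2)^{1/2}}\Big).$$
> 3. Let $q$ be the smallest $q_t$ seen in any phase. If $q+\mathcal N(0,25/\rho_0)\ge3s/4$, output $\hat w=\frac1T\sum_{t=1}^Tw_t$ from phase $1$. Otherwise output $\hat w=w_0$.

The word "release" refers to the internal transcript. Only $\hat w$ is published.

#### 4.1.3 The bias of the filter at adaptive queries

Within a phase, write $\bar h:=\mathbb E_zh(z)$ and $\mu_t:=\nabla F(w_t)-\bar h$. The *reference run* consists of steps 1 and 2 of Algorithm 2 with $\bar y^\mu_t$ in place of $\bar y_t$. It depends on $P$ and is used only in the analysis. Its whole transcript is private without any test, by Lemma 4.2(a).

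We apply to this transcript a relative-error form of the principle that privacy implies generalization (Bassily et al., 2016; Feldman and Steinke, 2017).

**Lemma 4.3 (Generalization with relative error).** Let $V_1,\dots,V_s$ be i.i.d., and let $O$ be the output of a $(10^{-3},\delta_0)$-DP mechanism applied to them. Let $\Psi$ be measurable with $|\Psi|\le B$. Write $\mathbb E'$ for expectation over a fresh copy $V'$ with $O$ fixed. For $\tau\ge1$, with probability at least $1-e^{-\tau}-s\delta_0$,
$$\frac1s\sum_i\Psi(O,V_i)\le\mathbb E'\Psi(O,V')+\eta\,\mathbb E'|\Psi(O,V')|+\frac{2000B\tau}s.$$

**Lemma 4.4 (Relative bias of the filter).** Fix a phase of the reference run, and let $v\in\mathcal W$ be a measurable function of the transcript. Put
$$e:=\bar y^\mu-\mu,\qquad A:=\frac1T\sum_t\mathbb E_z\big|\langle\nabla f(w_t,z)-h(z),w_t-v\rangle\big|.$$
Suppose $\tau\ge1$ and $s/\tau$ exceeds a large universal constant. With probability at least $1-3e^{-\tau}-3se^{-3L}$, the following all hold.

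(i) At least $(1-\eta)s$ users of $S_0$ satisfy $\|y^i-\mu\|_T\le r$.

(ii) $\|e\|_T\le5\sigma_2/\sqrt m+Cr\tau/s\le r$.

(iii) $\frac1T\sum_t\langle e_t,v-w_t\rangle\le A/20+6bD+CrD\tau/s$.

**Proof intuition.** Consider one sample of a user who violates the bound in (i). Either this sample is very large, or the user's other samples have a large sum. The first case costs $O(bD)$. The second has probability at most $\eta$ and is independent of the sample, so it costs only $O(\eta A)$.

#### 4.1.4 The final upper bound

**Theorem 4.5 (SCO upper bound).** There is a universal constant $C$ such that the following holds whenever $n\ge CL/\varepsilon$. Algorithm 2 is $(\delta/2)$-approximately $\rho_0$-zCDP and $(\varepsilon,\delta)$-DP, at the user level. Under (3), with probability at least $1-\beta$,
$$\Delta(\hat w)\le CD\min\Bigg\{G,\ \ \sigma_2\sqrt{\frac{\log(1/\beta)}{nm}}+\frac{\sigma_2\,a}{\sqrt m}+\min_{\kappa\in\{2,k\}}\sigma_\kappa\Big(\frac am\Big)^{1-1/\kappa}\Bigg\}. \tag{7}$$

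**Proof overview.** Let $\Gamma_\ell$ be the certificate of the iterates of phase $\ell$, and let $E$ be the target rate. Lemmas 4.1 and 4.4 and the regret bound of gradient descent give $\Gamma_\ell\le\Gamma_{\ell+1}/9+C4^\ell DE$. Since $4<9$, the contributions of all phases sum to $O(DE)$.

**Runtime.** Under (1), the algorithm evaluates $O(n^2m^2\log n)$ subgradients (Appendix D).

### 4.2 Lower bound

**Theorem 4.6 (SCO lower bound).** Let $\mathcal W$ be a ball of diameter $D$, let $\delta\le1/(nm)$, and put $L_*:=\min\{d,\log(1/\delta)\}$. In each case below there is a distribution of linear losses satisfying (1) for which the stated bound holds with probability at least $1/9$.

(a) If the algorithm is $\delta$-approximately $\rho$-zCDP with $\rho\le1$, its excess risk is at least $c_1D\min\{G_2,\mathcal R(\sqrt{d/\rho}/n)\}$.

(b) If the algorithm is $(\varepsilon,\delta)$-DP and $\delta\le\varepsilon^2/d$, its excess risk is at least $c_1D\min\{G_2,\mathcal R(a_0,a_0\sqrt{L_*})\}$.

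(c) If in case (b) also $n\le10^{-6}L_*/\varepsilon$, its excess risk is at least $G_2D/10$.

**Proof overview.** For (a), samples are sign vectors with a random mean, each replaced by zero with a chosen probability. For (b), the nonzero samples take only about $\sqrt{d/L_*}$ distinct values. Each value is held by a small multiple of $L_*/\varepsilon$ users, and group privacy is still effective at that size.

Let $\mathfrak M$ be the minimax excess risk at confidence $9/10$ on a ball of diameter $D$, over all problems satisfying (1).

**Corollary 4.7 (Minimax rates).** Let $\delta\le1/(nm)$.

(a) Under $\delta$-approximate $\rho$-zCDP, if $\rho\le1/\log(1/\delta)$ and $n\ge C\sqrt{\log(1/\delta)/\rho}$, then up to universal constants
$$\mathfrak M\asymp D\min\Bigg\{G_2,\ \frac{G_2}{\sqrt{nm}}+\frac{G_2\sqrt d}{n\sqrt{m\rho}}+\min_{\kappa\in\{2,k\}}G_\kappa\Big(\frac{\sqrt d}{nm\sqrt\rho}\Big)^{1-1/\kappa}\Bigg\}.$$

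(b) Under $(\varepsilon,\delta)$-DP, let $e^{-d}\le\delta\le\varepsilon^2/d$ and $n\ge C\log(1/\delta)/\varepsilon$. Then $\mathfrak M\le CD\min\{G_2,\mathcal R(a_\delta)\}$, and this bound is tight within a factor $C\sqrt{\min\{m,\log(1/\delta)\}}$. It is tight within a universal constant if $a_\delta\le n^{-1/2}$ or $a_\delta\le\min\{1,(G_k/G_2)^km^{1-k/2}\}$.

## 5 Conclusion

The polylogarithmic overhead in user-level private SCO can be avoided, even for nonsmooth losses with heavy-tailed gradient noise. Under approximate zCDP, the resulting rate is minimax optimal up to a universal constant.

Under $(\varepsilon,\delta)$-DP, we have not determined how the middle term of (2) depends on $\delta$, and our lower bounds stop growing with $\log(1/\delta)$ once it exceeds $d$. We have also not proved that the dependence on $\beta$ is optimal, and we have not tried to optimize the constants or the runtime.

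# Appendix

## A Additional comparisons

**Comparison with Lowy (2026a).** We have $\log(1/\beta)\le L\le\Lambda$, so $a\le\sqrt2\,\Lambda a_0$. Under (1), the bound (7) is therefore at most $C\Lambda D\,\mathcal R(a_0)$ for every $\delta$ and $\beta$, and it requires at most $C\Lambda/\varepsilon$ users. Thus Theorem 4.5 strengthens that paper's SCO theorem throughout its parameter range.

**Lipschitz losses.** The user-level bounds of Asi and Liu (2024) and Lowy et al. (2024) are optimal up to polylogarithmic factors. Our constant does not depend on $k$, so for $G$-Lipschitz losses we may take $k$ arbitrarily large. For $\delta\le1/n$ this gives $O\big(GD(1/\sqrt{nm}+a_\delta/\sqrt m)\big)$ with constant probability. To our knowledge, this special case is also new.

**Item-level heavy tails.** For $m=1$, Asi et al. (2024) already obtain the zCDP rate under (1) with no loss at constant success probability. The clipping of user averages, which is our main obstacle, does not arise there.

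**Mean estimation.** Agarwal et al. (2025) and Lowy (2026a) refine a rough center by clipping user averages, and they bound the bias by tail inequalities. Proposition 3.1 replaces that step. Esfandiari et al. (2022) proved that order $\log(1/\delta)/\varepsilon$ users are needed to estimate an unrestricted mean. Theorem 4.6(c) is an analogue for SCO with bounded gradients.

## B Proofs for Section 3: Mean estimation

*Proof of Proposition 3.1.*

**Boundedness and privacy.** By the triangle inequality, $|\mathsf N(x)-\mathsf N(x^{-j})|\le2\|x_j\|\le2R$. If every $\omega_j$ vanishes, then $\Phi=0$. Otherwise $\mathsf N(x)\le6R$. The function $\chi$ is $(1/R)$-Lipschitz and vanishes above $4R$, so
$$\Big\|\sum_j\omega_jx_j\Big\|\le\chi(\mathsf N(x))\Big\|\sum_jx_j\Big\|+\frac2R\sum_j\|x_j\|^2\le4R+72R=988\,mr.$$
Thus $\|\Phi\|\le1000r$. The average of $\Phi$ has sensitivity $2000r/s$, and (F2) gives $(\rho_0/2)$-zCDP.

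**Bias.** Let $\nu:=\mathbb Ex_1$. Clipping moves $X-c$ by $(\|X-c\|-R)_+$, which is at most $\|X-\mu\|\mathbf 1\{\|X-\mu\|>mr\}$. Hence
$$\|c+\nu-\mu\|\le\min_\kappa\frac{\sigma_\kappa^\kappa}{(mr)^{\kappa-1}}\le b,\qquad\text{and so}\qquad\|\nu\|\le6r.$$
Since $\omega_j$ and $x_j$ are independent, $\mathbb E\Phi=\bar\omega\,(\nu,r)$, where $\bar\omega:=\mathbb E\omega_1$.

**Variance.** Projection is nonexpansive, so $\mathbb E\|x_1-\nu\|^2\le\sigma_2^2$. Write $x-\nu$ for $(x_j-\nu)_j$. Then
$$\mathbb E\,\mathsf N(x-\nu)^2\le4m\sigma_2^2,\qquad \mathsf N(x)\le\mathsf N(x-\nu)+12mr.$$
By Markov's inequality,
$$\pi:=\Pr(\mathsf N(x)>R)\le\frac{4\sigma_2^2}{mr^2}\le\frac1{1600}.$$
If $\mathsf N(x)\le R$, then $\mathsf N(x^{-j})\le3R$ for all $j$, so every weight equals one. Therefore $\bar\omega\ge1/2$ and
$$\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\mathbb E\|\Phi-(\nu,r)\|^2\le\frac{\sigma_2^2}m+(1007r)^2\pi\le\frac{C\sigma_2^2}m.$$

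**Accuracy.** Let $\epsilon_1$ be the distance from $(\hat\phi,r\hat\omega)$ to $\mathbb E\Phi$. Apply both parts of (F3) with $\tau+1$. With probability at least $1-e^{-\tau}$,
$$\epsilon_1\le C\Big(\sigma_2\sqrt{\frac\tau{sm}}+\frac{r\tau}s+\frac{r\sqrt{d+\tau}}{s\sqrt{\rho_0}}\Big).$$
Put $\tilde\omega:=\max\{\hat\omega,1/2\}$. Since $\bar\omega\ge1/2$, we have $|\tilde\omega-\bar\omega|\le\epsilon_1/r$. Consequently
$$\|\hat\phi/\tilde\omega-\nu\|\le2\|\hat\phi-\bar\omega\nu\|+2|\tilde\omega-\bar\omega|\,\|\nu\|\le14\epsilon_1.$$
Adding the bias completes the proof. ∎

## C Proofs for Section 4: Stochastic convex optimization

### C.1 Upper bound

#### C.1.1 The certificate

*Proof of Lemma 4.1.* For the first claim, take $v$ to be a minimizer of $F$ in the definition of $\Gamma(u)$ and use convexity.

For the second, define the affine minorant
$$\underline f(y,z):=\frac1T\sum_t\big(f(u_t,z)+\langle\nabla f(u_t,z),y-u_t\rangle\big)\le f(y,z).$$
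Its slope is $h_u(z)$. Let $\underline F(y):=\mathbb E_z\underline f(y,z)$ and $F^*:=\min_{\mathcal W}F$. Since $F(u_t)\ge F^*$, the definition of $\Gamma$ gives
$$\underline F(y)\ge F^*-\Gamma(u)-\Delta(y)\qquad\text{for all }y\in\mathcal W. \tag{8}$$

Let $Y:=\langle\nabla f(w,z)-h_u(z),w-v\rangle$. The function $f-\underline f$ is convex and nonnegative, and $\nabla f(w,z)-h_u(z)$ is a subgradient of it at $w$. Hence $Y\ge-(f-\underline f)(v,z)$, and so $|Y|\le Y+2(f-\underline f)(v,z)$. Also
$$\mathbb EY=\langle\nabla F(w),w-v\rangle-\underline F(w)+\underline F(v).$$
It follows that
$$\mathbb E|Y|\le\langle\nabla F(w),w-v\rangle+2F(v)-\underline F(w)-\underline F(v).$$
Apply (8) at $w$ and at $v$. ∎

#### C.1.2 The filter

*Proof of Lemma 4.2.* The seminorms $\|\cdot\|_t$ are nondecreasing in $t$. Hence $p_{t,i}$ and $q_t$ are nonincreasing. For the same reason, $\tilde y^i$ is an initial segment of $y^i-\mu$ padded with zeros, and $\|\tilde y^i\|_T\le4r$.

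(a) Let $i_0$ be the replaced user. For $i\ne i_0$ we have $|p_{t,i}-p'_{t,i}|\le4/s$. Therefore $|q_t-q'_t|\le5$ and
$$|\lambda_{t,i}-\lambda'_{t,i}|\le\frac4s\cdot\frac2s+\frac5{(s/2)^2}=\frac{28}{s^2}.$$
All weights $\lambda_{t,i}$ are at most $2/s$, so
$$\|\bar y^\mu_t-\bar y'^{\,\mu}_t\|\le\frac{28}{s^2}\sum_{i\ne i_0}\|\tilde y^i_t\|+\frac2s\big(\|\tilde y^{i_0}_t\|+\|\tilde y'^{\,i_0}_t\|\big).$$
Minkowski's inequality over $t$ gives the bound $(28+4)\cdot4r/s$.

(b) Some unchanged user $i_1$ has $p_{t,i_1}\ge(s/2-1)/s>4/s$, and hence $p'_{t,i_1}>0$. By monotonicity, $i_1$ has positive weight on both inputs at every time $t'\le t$.

A user with positive weight has more than $s/2$ users within distance $2r$. Any two such users therefore have one of these in common, and are within $4r$ of each other. With the anchor $\mu=y^{i_1}$, the truncation in (5) thus affects no user of positive weight up to time $t$. Also $q_{t'},q'_{t'}\ge s/2$ for $t'\le t$. So (4) and (5) agree up to time $t$ on both inputs, and (a) applies.

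(c) The given users are pairwise within $2r$, so their weights equal one and $q_t\ge s/2$. Any user with $p_{t,i}>0$ is within $2r$ of one of them at time $t$. Hence $\|y^i-\mu\|_t\le3r$, and (4) and (5) agree. ∎

#### C.1.3 Adaptive queries

*Proof of Lemma 4.3.* Rescale so that $B=1$. For $V=(V_1,\dots,V_s)$, define
$$U(o,V):=\sum_i\Psi(o,V_i)-s\big(\mathbb E'\Psi(o,V')+\eta\,\mathbb E'|\Psi(o,V')|\big),\qquad \varphi(u):=\min\{1,e^{u/2000-\tau}\}.$$
For fixed $o$, replacing one $V_i$ changes $U$ by at most $2$. It therefore changes $\varphi(U)$ by a factor of at most $e^{0.001}$.

Let $H$ be either the positive or the negative part of $\Psi$, and put
$$I_i:=\mathbb E\big[H(O,V_i)\varphi(U(O,V))\big],\qquad I':=\mathbb E\big[H(O,V')\varphi(U(O,V))\big].$$
Let $V^{(i)}$ be $V$ with $V_i$ replaced by $V'$, and let $O^{(i)}$ be the output on $V^{(i)}$. Exchanging $V_i$ and $V'$ shows that
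$$I'=\mathbb E\big[H(O^{(i)},V_i)\varphi(U(O^{(i)},V^{(i)}))\big].$$
The integrands lie in $[0,1]$. Conditionally on $(V,V')$, use privacy to exchange $O$ and $O^{(i)}$. Then exchange $V$ and $V^{(i)}$ inside $\varphi$. This gives
$$I_i\le e^{0.002}I'+\delta_0,\qquad I'\le e^{0.002}I_i+\delta_0.$$
Since $e^{0.002}\le1+\eta$, we obtain $|I_i-I'|\le\eta I'+\delta_0$.

Combining the two choices of $H$ and summing over $i$ yields $\mathbb E[U\varphi(U)]\le2s\delta_0$. For every real $u$,
$$u\varphi(u)\ge2000\tau\,\mathbf 1\{u\ge2000\tau\}-2000e^{-\tau}.$$
Hence $\Pr(U\ge2000\tau)\le e^{-\tau}+s\delta_0$. ∎

*Proof of Lemma 4.4.*

**Privacy of the reference run.** The iterates, the function $h$ and the anchor $\mu$ are determined by earlier releases and $P$. By Lemma 4.2(a), replacing a user of $S_0$ contributes at most
$$\frac{T(128r/s)^2}{2\varsigma_\ell^2}=\rho_02^{-\ell-1} \tag{9}$$
to the sum in (F2) during phase $\ell$. By (F1), the transcript $O$ is $(10^{-3},e^{-3L})$-DP with respect to $S_0$. The other users are independent of $S_0$ and can be treated as internal randomness. We apply Lemma 4.3 three times, with $V_i=Z_i$.

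**Fresh users.** Fix $O$ and define
$$X(z):=\big(\nabla f(w_t,z)-h(z)-\mu_t\big)_{t\le T}.$$
For a block $V=(z_1,\dots,z_m)$, let $\bar X(V):=\frac1m\sum_jX(z_j)$, so that $y^i-\mu=\bar X(Z_i)$. Call $V$ *typical* if $\|\bar X(V)\|_T\le r$.

For fresh $z$, the sequence $X(z)$ is centered. By (3) and Minkowski's inequality, each of its entries has $L^\kappa$ norm at most $2\sigma_\kappa$. Since $\kappa\ge2$, Jensen's inequality and independence give
$$\mathbb E'\|X(z)\|_T^\kappa\le(2\sigma_\kappa)^\kappa,\qquad \mathbb E'\|\bar X\|_T^2\le\frac{4\sigma_2^2}m. \tag{10}$$

**Claim (i).** By (10), a fresh block is atypical with probability at most $4\sigma_2^2/(mr^2)\le\eta/4$. Lemma 4.3 bounds the fraction of atypical users by $(1+\eta)\eta/4+2000\tau/s\le\eta$.

**Claim (ii).** By (5), $\|e\|_T\le\frac2s\sum_i\min\{\|\bar X(Z_i)\|_T,4r\}$. Apply Lemma 4.3 to the summand, whose fresh mean is at most $2\sigma_2/\sqrt m$. The last inequality in (ii) holds because $5\sigma_2/\sqrt m\le r/16$ and $s/\tau$ is large.

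**Claim (iii).** For a sequence $x$, define
$$\psi(x):=\frac1T\sum_t\langle x_t,v-w_t\rangle,\qquad \psi^*(x):=\frac1T\sum_t|\langle x_t,v-w_t\rangle|\le D\|x\|_T.$$
Then $\mathbb E'\psi(\bar X)=0$ and $\mathbb E'\psi^*(\bar X)\le\mathbb E'\psi^*(X(z))\le2A$.

Suppose (i) holds. A typical user has $\tilde y^i=\bar X(Z_i)$, and $1/s\le\lambda_{t,i}\le(1+2\eta)/s$ by Lemma 4.2(c). Every other user has $\lambda_{t,i}\le2/s$. Thus $\psi(e)\le\frac1s\sum_i\Psi(O,Z_i)$, where
$$\Psi(O,V):=\begin{cases}\psi(\bar X)+2\eta\,\psi^*(\bar X),&V\text{ typical},\\ 2\min\{\psi^*(\bar X),4rD\},&\text{otherwise.}\end{cases}$$
This function satisfies
$$|\Psi|\le\min\{8rD,\,2\psi^*(\bar X)\},\qquad \Psi\le\psi(\bar X)+2\eta\,\psi^*(\bar X)+3\psi^*(\bar X)\mathbf 1\{V\text{ atypical}\}.$$

If $V$ is atypical, then $\|X(z_1)\|_T>mr/2$ or $\|\sum_{j\ge2}X(z_j)\|_T>mr/2$. For a fresh block, the second event is independent of $z_1$ and has probability at most $16\sigma_2^2/(mr^2)\le\eta$. By convexity of $\psi^*$, symmetry and (10),
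$$\begin{aligned}\mathbb E'\big[\psi^*(\bar X)\mathbf 1\{\text{atypical}\}\big]&\le\mathbb E'\big[\psi^*(X(z_1))\mathbf 1\{\text{atypical}\}\big]\\&\le D\min_\kappa\frac{(2\sigma_\kappa)^\kappa}{(mr/2)^{\kappa-1}}+2\eta A=2bD+2\eta A.\end{aligned}$$
Hence $\mathbb E'\Psi\le10\eta A+6bD$ and $\mathbb E'|\Psi|\le4A$. Lemma 4.3 now gives $\psi(e)\le14\eta A+6bD+CrD\tau/s$, and $14\eta\le1/20$. ∎

#### C.1.4 Proof of Theorem 4.5

For large $C$, the hypothesis $n\ge CL/\varepsilon$ ensures that $s\ge100$ and
$$\Pr\big(|\mathcal N(0,25/\rho_0)|\ge s/5\big)\le e^{-L}\le\min\{\delta/2,\beta/2\}. \tag{11}$$

**Privacy.** Regard the noisy test statistic as a final Gaussian release, and fix two neighboring datasets. An unused user has no effect. If the replaced user lies in $S_\ell$ with $\ell\ge1$, then along any history only the release of Algorithm 1 in phase $\ell$ has different means on the two inputs. Proposition 3.1 and (F2) give the zCDP bound with parameter $\rho_0/2$.

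Now suppose the replaced user lies in $S_0$. For this pair of datasets, define auxiliary executions that *stop* at the first round with $\min\{q_t,q'_t\}<s/2$. Here both scores are evaluated on the current history. From that round on, all releases have mean zero and the output is $w_0$. The stopping rule is the same function of the history on both inputs.

In each phase, apply Lemma 4.2(b) at the last round completed without stopping. By (9), the gradient releases contribute at most $\rho_0/2$ in total to the sum in (F2). The test contributes at most $\rho_0/2$, because $|q-q'|\le5$. The two auxiliary output laws therefore satisfy $D_\alpha\le\alpha\rho_0$ in both directions.

On either input, run the real and auxiliary executions with the same noise. If there is no stop, their outputs agree. If there is a stop, the real execution has $q<s/2+5$. By (11), it then also outputs $w_0$, with conditional probability at least $1-\delta/2$.

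So the real output law dominates $1-\delta/2$ times the auxiliary law. This gives the decomposition in Definition 2.2 with weight $\delta/2$. Finally, (F1) with $\delta'=\delta/2$ gives $(\varepsilon,\delta)$-DP.

**Utility: parameters.** Put
$$E:=\sigma_2\sqrt{\frac{\log(1/\beta)}{nm}}+ra+b.$$
With $\kappa$ as in (6),
$$b\le\sigma_\kappa(a/m)^{1-1/\kappa},\qquad ra\le80\sigma_2a/\sqrt m+4\sigma_\kappa(a/m)^{1-1/\kappa}.$$
Since $\Delta\le GD$ always, it suffices to prove $\Delta(\hat w)\le CDE$.

We have $a\ge\log(1/\beta)/n\ge1/n$. Hence $J\le1+\log_4n$ and $s_\ell\ge n2^{-\ell-2}$ for $\ell<J$. By the definition of $J$,
$$4^{-J}\le4a/c_0,\qquad\text{and}\qquad4^Ja\le c_0\ \text{ if }J\ge2.$$
Set $\tau_\ell:=\log(1/\beta)+\ell+3$. Then $\tau_\ell\le5\ell\log(1/\beta)$. Also $\tau_\ell\le CL$, so $s/\tau_\ell$ is large. Moreover $\tau_\ell/s$ and $\tau_\ell/s_\ell$ are at most $C4^\ell a$.

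**Utility: good events.** We analyze the reference run. Let $\Gamma_\ell$ be the certificate of the iterates of phase $\ell$. Let $v$ be the maximizer of least norm in its definition, and define $\psi$ as in the proof of Lemma 4.4. In phase $\ell$ we require three events.

1. The conclusions of Lemma 4.4 hold with $\tau=\tau_\ell$.

2. With $\bar\xi:=\frac1T\sum_t\xi_t$, each of
$$\|\bar\xi\|,\qquad\frac{\|\xi\|_T}{\sqrt T},\qquad\frac1{DT}\sum_t\langle\xi_t,w_0-w_t\rangle$$
is at most $\varsigma_\ell T^{-1/2}(\sqrt d+\sqrt{2\tau_\ell})\le C4^\ell ra$.

3. If $\ell<J$ and $\|c-\bar h\|\le5r$, then $\hat h$ satisfies the bound of Proposition 3.1 with $\tau=\tau_\ell$.

Event 2 fails with probability at most $3e^{-\tau_\ell}$. Its first two bounds follow from (F3). The third is the Chernoff bound for a sum of conditionally centered Gaussians, each of conditional variance at most $\varsigma_\ell^2D^2$. On this event,
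$$\psi(\xi)=\frac1T\sum_t\langle\xi_t,w_0-w_t\rangle+\langle\bar\xi,v-w_0\rangle\le C4^\ell raD.$$

Event 3 fails with probability at most $e^{-\tau_\ell}$. Indeed, $h$ and $c$ are independent of the users in $S_\ell$, and $\mathbb E\|h(z)-\bar h\|^\kappa\le\sigma_\kappa^\kappa$ by Minkowski's inequality.

The total failure probability is at most $\sum_\ell7e^{-\tau_\ell}+3Jse^{-3L}\le\beta/2$. Assume from now on that all these events hold.

**Utility: the centers are accurate.** In every phase,
$$g_t=\nabla F(w_t)+(\hat h-\bar h)+e_t+\xi_t. \tag{12}$$
We show by downward induction on $\ell$ that
$$\|\hat h-\bar h\|\le\min\{r,\ C4^\ell E\}. \tag{13}$$
In phase $J$ the left side is zero.

Suppose (13) holds in phase $\ell+1$, so that $J\ge2$ and $4^{\ell+1}a\le c_0$. The average of $\nabla F(w_t)$ over phase $\ell+1$ is the vector $\bar h$ of phase $\ell$. Averaging (12) over phase $\ell+1$ therefore shows that, in phase $\ell$,
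$$\|c-\bar h\|\le r+r+Cc_0r\le5r$$
for small $c_0$. Event 3 now applies. Its bound is at most $C4^\ell E$. It is also at most
$$\frac r{1600}+Cr\big(\sqrt{4^\ell a}+4^\ell a\big)\le r$$
for small $c_0$. The constants in this paragraph do not depend on $c_0$, so such a choice is possible. This proves (13).

**Utility: the recursion.** Let $\gamma_t$ denote the step sizes in Algorithm 2, which are nonincreasing. Nonexpansiveness of projection gives
$$\langle g_t,w_t-v\rangle\le\frac{\|w_t-v\|^2-\|w_{t+1}-v\|^2}{2\gamma_t}+\frac{\gamma_t}2\|g_t\|^2.$$
Summing over $t$,
$$\sum_t\langle g_t,w_t-v\rangle\le\frac{D^2}{2\gamma_T}+\frac12\sum_t\gamma_t\|g_t\|^2\le D\sqrt{2T}\,\|g\|_T.$$
By (12) and the choice of $v$,
$$\Gamma_\ell+\Delta(v)=\frac1T\sum_t\langle\nabla F(w_t),w_t-v\rangle\le\frac{\sqrt2D\|g\|_T}{\sqrt T}+D\|\hat h-\bar h\|+\psi(\xi)+\psi(e).$$
The choice of $T$ gives $(G+5\sigma_2/\sqrt m)/\sqrt T\le6\sigma_2/\sqrt{nm}$. Together with (12), (13), Lemma 4.4(ii) and event 2, this yields $\|g\|_T/\sqrt T\le C4^\ell E$. Hence
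$$\Gamma_\ell+\Delta(v)\le\psi(e)+C4^\ell DE. \tag{14}$$

In phase $J$ we use $\psi(e)\le D\|e\|_T\le rD$, which gives $\Gamma_J\le rD+C4^JDE$.

For $\ell<J$, average Lemma 4.1 over $w=w_t$ to obtain
$$A\le\big(\Gamma_\ell+\Delta(v)\big)+\Gamma_\ell+3\Delta(v)+2\Gamma_{\ell+1}.$$
Substituting this and Lemma 4.4(iii) into (14),
$$\Gamma_\ell+\Delta(v)\le\frac{\Gamma_\ell}{10}+\frac{\Delta(v)}5+\frac{\Gamma_{\ell+1}}{10}+C4^\ell DE.$$
Since $\Delta(v)\ge0$, we get $\Gamma_\ell\le\Gamma_{\ell+1}/9+C4^\ell DE$. Unrolling, and using $9^{-J}\le4^{-J}\le4a/c_0$,
$$\Gamma_1\le9^{1-J}rD+CDE\sum_{\ell\ge1}9^{1-\ell}4^\ell\le CDE.$$

**Utility: the real run.** By Lemmas 4.4(i) and 4.2(c), every round of the reference run has $\bar y_t=\bar y^\mu_t$ and $q_t\ge(1-\eta)s$. By induction over the releases, Algorithm 2 with the same data and noise produces the same transcript. By (11), its test passes except with probability $\beta/2$. Convexity and Lemma 4.1 then give $\Delta(\hat w)\le\Gamma_1\le CDE$. ∎

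### C.2 Lower bound

#### C.2.1 Lower-bound ingredients

Center the ball at zero, take $f(w,z)=-\langle w,z\rangle$, and let $W$ be the algorithm's output.

**From alignment to risk.** Fix $p,\gamma\in(0,1]$ and set $B:=\min_\kappa G_\kappa p^{-1/\kappa}$. We use random distributions under which $\|z\|=B$ with probability $p$ and $z=0$ otherwise. These satisfy (1). Their means will have the form $pB\zeta/\sqrt d$, for a random $\zeta\in[-\gamma,\gamma]^d$ with $\mathbb E\|\zeta\|\ge\gamma\sqrt d/2$. Then
$$\Delta(W)=\frac{pB}{\sqrt d}\Big(\frac D2\|\zeta\|-\langle W,\zeta\rangle\Big)\in[0,M],\qquad M:=\gamma D\min_\kappa G_\kappa p^{1-1/\kappa}.$$
Suppose that
$$\mathbb E\langle W,\zeta\rangle\le\gamma D\sqrt d/20. \tag{15}$$
Then $\mathbb E\Delta(W)\ge M/5$, and therefore $\Pr(\Delta(W)\ge M/10)\ge1/9$. The same holds for some fixed distribution in the family. So it suffices to verify (15).

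**Fingerprinting identity.** Let $\theta$ be uniform on $[-\gamma,\gamma]^d$, so that $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\gamma\sqrt d/2$. Let $Q_\theta$ be the product law on $\{\pm1\}^d$ with mean $\theta$. Define $S(X)\in\mathbb R^d$ by
$$S(X)_\iota:=\frac{\gamma^2-\theta_\iota^2}{1-\theta_\iota^2}\,(X_\iota-\theta_\iota).$$
The fraction lies in $[0,\gamma^2]$. If $W$ is a bounded randomized function of independent samples $X_1,\dots,X_N$ from $Q_\theta$, then
$$2\,\mathbb E\langle W,\theta\rangle=\sum_i\mathbb E\langle W,S(X_i)\rangle. \tag{16}$$
To see this, note that the derivative of $\mathbb E[W_\iota\mid\theta]$ in $\theta_\iota$ is $\sum_i\mathbb E[W_\iota(X_{i\iota}-\theta_\iota)\mid\theta]/(1-\theta_\iota^2)$. Multiply by $\gamma^2-\theta_\iota^2$, integrate by parts, and sum over $\iota$.

**Comparing neighbors.** Put $\epsilon_*:=\sqrt\rho$ in case (a) and $\epsilon_*:=\varepsilon$ in case (b). If $Q,Q'$ are the output laws on two neighbors and $|g|\le M_0$, then
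$$\mathbb E_Qg-\mathbb E_{Q'}g\le3\epsilon_*(\mathbb E_{Q'}g^2)^{1/2}+2\delta M_0. \tag{17}$$
In case (a), apply Cauchy–Schwarz to the components $Q_1,Q_1'$. Their $\chi^2$-divergence is at most $e^{2\rho}-1\le9\rho$, and $(1-\delta)Q'_1\le Q'$. In case (b), apply the DP inequality to the positive and negative parts of $g$, and use $e^\varepsilon-1\le2\varepsilon$.

#### C.2.2 Proof of Theorem 4.6

**Independent outliers.** Let $z_{ij}=BU_{ij}X_{ij}/\sqrt d$, with independent $U_{ij}\sim\mathrm{Bernoulli}(p)$ and $X_{ij}\sim Q_\theta$. Here $\zeta=\theta$. Applying (16) conditionally on the masks $U_{ij}$ gives
$$2\,\mathbb E\langle W,\theta\rangle=\sum_i\mathbb E\langle W,Y_i\rangle,\qquad Y_i:=\sum_jU_{ij}S(X_{ij}).$$

First take $p=1$ and $\gamma=1/(5\sqrt{nm})$. Then
$$\mathbb E\langle W,\theta\rangle\le\frac D4\,\mathbb E\Big\|\sum_iY_i\Big\|\le\frac D4\gamma^2\sqrt{nmd},$$
which is (15). Here $M=G_2D/(5\sqrt{nm})$.

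Next let $K_i:=\sum_jU_{ij}$, and let $W'$ be the output when user $i$'s samples are replaced by zeros. Given $\theta$ and the masks, $\langle W',Y_i\rangle$ has mean zero and second moment at most $K_i\gamma^4D^2/4$. Also $|\langle w,Y_i\rangle|\le m\gamma^2D\sqrt d$ for all $w\in\mathcal W$. Apply (17) with the data fixed, and then Jensen's inequality, to get
$$\mathbb E\langle W,Y_i\rangle\le\tfrac32\epsilon_*\gamma^2D\,\mathbb E\sqrt{K_i}+2\delta m\gamma^2D\sqrt d.$$
We have $\mathbb E\sqrt{K_i}\le\min\{\sqrt{mp},mp\}$ and $\delta nm\le1$. With $a_*:=\sqrt d/(n\epsilon_*)$, it follows that
$$\mathbb E\langle W,\theta\rangle\le\gamma^2D\sqrt d\,\Big(\frac{\min\{\sqrt{mp},mp\}}{a_*}+1\Big).$$
Thus (15) holds for both of the choices
$$(p,\gamma)=\Big(1,\ \tfrac1{40}\min\{1,a_*/\sqrt m\}\Big),\qquad(p,\gamma)=\Big(\min\{1,a_*/m\},\ \tfrac1{40}\Big).$$

Up to constants, the three values of $M/D$ are the three terms of $\mathcal R(a_*)$, each capped at $G_2$. Taking the largest proves (a). It also proves (b) with $\mathcal R(a_0)$ in place of $\mathcal R(a_0,a_0\sqrt{L_*})$, which suffices when $L_*<10^4$.

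**Repeated outliers.** It remains to obtain the third term in (b) when $L_*\ge10^4$. Set
$$\gamma=1,\qquad N:=\big\lfloor\sqrt{d/L_*}\big\rfloor\ge\tfrac12\sqrt{d/L_*},\qquad p:=\min\Big\{1,\frac{10^{-4}NL_*}{nm\varepsilon}\Big\}.$$
Draw $X_1,\dots,X_N$ from $Q_\theta$. Let the data distribution put mass $p/N$ on each $BX_i/\sqrt d$ and the remaining mass on zero. Then $\zeta=\frac1N\sum_iX_i$, and $\mathbb E\|\zeta\|\ge\mathbb E\|\theta\|$ by Jensen's inequality. Since $S(X)=X-\theta$ for $\gamma=1$, identity (16) gives
$$\mathbb E\langle W,\zeta\rangle=\Big(\frac12+\frac1N\Big)\sum_{i=1}^N\mathbb E\langle W,X_i-\theta\rangle.$$

Generate the samples by drawing labels in $\{0,1,\dots,N\}$ independently of $\theta$ and the $X_i$. Let $K_i$ now be the number of users holding label $i$. It is at most a $\mathrm{Binomial}(nm,p/N)$ variable, so
$$\varepsilon\,\mathbb EK_i\le10^{-4}L_*,\qquad\mathbb Ee^{\varepsilon K_i}\le e^{2\cdot10^{-4}L_*}\le\delta^{-1/2}. \tag{18}$$

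Condition on $\theta$ and the labels. Let $W'$ be the output when the samples with label $i$ are replaced by zeros. Then $W'$ is independent of $X_i$, and Hoeffding's inequality gives $\Pr(\langle W',X_i-\theta\rangle>y)\le e^{-2y^2/D^2}$ for $y>0$. Iterating the DP inequality over $K_i$ users gives
$$\Pr(\langle W,X_i-\theta\rangle>y)\le\min\{1,e^{\varepsilon K_i-2y^2/D^2}\}+\frac{\delta e^{\varepsilon K_i}}\varepsilon.$$
The inner product is at most $D\sqrt d$. Integrating over $0\le y\le D\sqrt d$ and then averaging,
$$\mathbb E\langle W,X_i-\theta\rangle\le D\Big(\mathbb E\sqrt{\varepsilon K_i}+1+\frac{\sqrt d\,\delta}\varepsilon\,\mathbb Ee^{\varepsilon K_i}\Big)\le D\Big(\frac{\sqrt{L_*}}{100}+2\Big).$$
The last step uses (18) and $\delta\le\varepsilon^2/d$.

Since $L_*\ge10^4$ and $N\sqrt{L_*}\le\sqrt d$, we obtain $\mathbb E\langle W,\zeta\rangle\le0.045\,D\sqrt d$, which implies (15). Finally,
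$$p\ge\frac{10^{-4}}2\min\Big\{1,\frac{a_0\sqrt{L_*}}m\Big\},$$
so $M$ has the required order. This proves (b).

**Too few users.** Use the last construction with $N=p=1$, so that $K_1=n$ and $M=G_2D$. If $L_*\ge10^4$, then (18) holds and the same calculation gives (15).

Otherwise $n\varepsilon\le1/100$. Output laws on neighbors are within total variation $e^\varepsilon-1+\delta\le3\varepsilon$. So $W$ is within total variation $0.03$ of the output on the all-zero dataset. That output is independent of $X_1$, and $\mathbb EX_1=0$. Hence $\mathbb E\langle W,X_1\rangle\le0.03D\sqrt d$, which gives (15) and proves (c). ∎

#### C.2.3 Proof of Corollary 4.7

Apply Theorem 4.5 with $\beta=1/10$, $G=\sigma_2=G_2$ and $\sigma_k=2G_k$. Since $\delta\le1/n$, we have $L\asymp\log(1/\delta)$ and $a\asymp a_\delta$. The resulting bound is $CD\min\{G_2,\mathcal R(a_\delta)\}$.

For (a), take $\varepsilon=\sqrt{\rho\log(1/\delta)}\le1$. Then $\rho_0\le\rho$ and $a_\delta=\sqrt{d/\rho}/n$. The hypotheses force $n\ge3$, and hence $\rho\le1$. Theorem 4.6(a) gives the matching lower bound, because $1/9>1/10$.

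For (b), we have $L_*=\log(1/\delta)$. Theorem 4.6(b) therefore matches the first and third terms of $\mathcal R(a_\delta)$, and it matches the middle term within $\sqrt{\log(1/\delta)}$.

If $a_\delta>m$, both bounds have order $G_2D$. If $a_\delta\le m$, the third term is at least $G_2a_\delta/m$, so the loss is also at most $O(\sqrt m)$.

Finally, the middle term is at most the first when $a_\delta\le n^{-1/2}$. It is at most the third when $a_\delta\le(G_\kappa/G_2)^\kappa m^{1-\kappa/2}$ for both $\kappa\in\{2,k\}$. ∎

## D Computational complexity

We count real arithmetic operations, subgradient evaluations and projections onto $\mathcal W$.

One round of Algorithm 2 uses $O(nm)$ subgradients and one projection. Forming the user averages and updating the cumulative pairwise distances takes $O(dn(n+m))$ further operations. Evaluating $h$ on all samples costs $O(nmT)$ subgradients per phase. Algorithm 1 takes $O(nmd)$ operations, because each $\mathsf N(x^{-j})$ can be obtained from the two full sums in $O(d)$ time.

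There are $JT$ rounds, with $J=O(\log n)$. Under (1) we have $T\le2nm$. The totals are then $O(n^2m^2\log n)$ subgradients, $O(nm\log n)$ projections and $O(dn^2m(n+m)\log n)$ further operations. These agree with the bounds of Lowy (2026a) up to logarithms. Under (3), each count is multiplied by $O(1+G^2/\sigma_2^2)$.
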